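# The price of visual tests with several confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two means are often compared by checking whether confidence intervals overlap. We compute what this costs when each sample is displayed with $k$ intervals, for laws on $[0,1]$, equal sample sizes and an error probability tending to zero. The price of a test is the worst-case ratio, at small gaps between the means, of its sample size to that of the best unrestricted test.

If the intervals only shrink over time and the test has power one, the optimal price is exactly $1+1/k$. If the picture is read at a prescribed time, it is exactly $\sec^2\frac{\pi}{4k}$ among translation-equivariant tests, and no test with $k$ intervals goes below $\sec^2\frac{\pi}{4k+4}$. If the intervals may widen and sampling stops at the first separation, the loss disappears. One interval per sample then attains the information bound at every alternative when data come in pairs, and two intervals do so while controlling the error over all pairs of sample sizes.

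**Keywords:** Confidence sequences, overlap tests, E-values, lower bounds

## 1. Introduction

A plot of confidence intervals lets the reader compare two populations without any computation. Mathieu (2025) turns this habit into fixed-time and sequential tests for bounded distributions, using one betting interval per sample. That paper closes by conceding that a two-sample test would be more powerful. We ask how much of this loss a better choice of intervals can remove.

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent i.i.d. samples from laws $P$ and $Q$ on $[0,1]$. To detect a small gap $\Delta$ between the means at level $\delta$, the best test needs about
$$\frac{2(\sigma_P^2+\sigma_Q^2)}{\Delta^2}\log(1/\delta)$$
observations from each law. In a visual test, each sample is summarized separately by $k$ intervals, as in a box plot or a fan chart. A difference is declared when $k$ prescribed pairs of intervals are all separated in the same direction. The tests of Mathieu (2025) have $k=1$.

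**Our main contribution** is a set of **lower bounds for such tests, with matching constructions**. The lower bounds assume neither that the intervals come from betting nor that they cover the means. Table 1 gives the smallest factor by which the sample size above must be multiplied, in the worst case over the variances, as $\delta\to0$ and then $\Delta\to0$.

| Setting | $k=1$ | $k\ge2$ | Theorem |
|---|---|---|---|
| Shrinking intervals, power one | $2$ | $1+1/k$ | 5 |
| Fixed time, translation-equivariant | $2$ | $\sec^2\frac{\pi}{4k}$ | 6 |
| Fixed time, arbitrary intervals | $2$ | in $\left[\sec^2\frac{\pi}{4k+4},\,\sec^2\frac{\pi}{4k}\right]$ | 6 |
| First separation, error controlled over all sample sizes $(n,m)$ | $2$ | $1$ | 7 |
| First separation, error controlled along $n=m$ | $1$ | $1$ | 7 |

*Table 1: Optimal price of a test of overlap with $k$ intervals per sample.*

The fourth row is the kind of guarantee sought by Mathieu (2025). Under it, no tuning of a single interval brings the price below $2$, whereas a second interval brings it to $1$.

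**Related works on tests from confidence intervals.** For Gaussian estimates with standard errors $s$ and $t$, the usual overlap rule replaces $\sqrt{s^2+t^2}$ by $s+t$. That this particular rule can lose a factor $2$ is classical (Goldstein and Healy, 1995; Schenker and Gentleman, 2001).

The closest earlier optimization is by Hochberg et al. (1982), who seek the best single interval per mean in a given unbalanced design. Minka (2002) gains power by comparing a bar with the other sample's point, which foreshadows our two-interval tests. None of these works gives the constants of Table 1 for general procedures.

Our proofs use the forbidden configuration of interval orders (Fishburn, 1970), conjugate potentials from optimal transport (Villani, 2009), and the familiar approximation of a circle by a polygon.

**Related works on optimal tests using E-variables.** Betting intervals are developed by Waudby-Smith and Ramdas (2024), and Shekhar and Ramdas (2023) give lower bounds on the width of a single confidence sequence. Tests that combine evidence across samples, with no visual constraint, appear in Garivier and Kaufmann (2016), Kaufmann and Koolen (2021), Cho et al. (2024) and Turner et al. (2024). Our benchmark is the standard information bound (see Agrawal et al., 2025), in a dual form going back to Honda and Takemura (2010).

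## 2. Confidence intervals and tests of overlap with several intervals

### 2.1. Construction of two families of confidence intervals

**Remark 1 (Notations).** We write $\mu_P,\sigma_P$ for the mean and standard deviation of $P$, and set $\Delta=\mu_Q-\mu_P$ and $c(s,t)=\sqrt{s^2+t^2}$. For $\delta\in(0,1)$, the number $\ell>0$ solves $(1+\ell)e^{-\ell}=\delta$, so $\ell\sim\log(1/\delta)$ as $\delta\to0$.

A *confidence family* consists of statistics $u_n(a)$ of $X_1,\dots,X_n$, nondecreasing in $a\ge0$, and $v_m(b)$ of $Y_1,\dots,Y_m$, nonincreasing in $b\ge0$, such that
$$\mathbb P(\exists n: u_n(a)<\mu_P)\le e^{-a},\qquad \mathbb P(\exists m: v_m(b)>\mu_Q)\le e^{-b}.$$
Evaluating both statistics on the same sample gives intervals $[v_n(a),u_n(a)]$, nested in $a$.

**Cycling bets.** Let
$$\Theta=\{(z,\lambda)\in\mathbb R^2:\ \lambda>0,\ \lambda z<1,\ \lambda(1-z)<1\},$$
and let $\vartheta_0,\vartheta_1,\dots$ be dense in $\Theta$. Put $(z_n,\lambda_n)=\vartheta_p$ when $n$ is an odd multiple of $2^p$, and define
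$$\begin{aligned}
u_n(a)&=z_n+\frac{a+\log(2n^2)-\sum_{i\le n}\log(1+\lambda_n(z_n-X_i))}{n\lambda_n},\\
v_m(b)&=z_m-\frac{b+\log(2m^2)-\sum_{i\le m}\log(1+\lambda_m(Y_i-z_m))}{m\lambda_m}.
\end{aligned}\tag{1}$$
The current bet is applied to the whole sample.

Since $1+x\le e^x$, the product $\prod_{i\le n}(1+\lambda_n(z_n-X_i))e^{-\lambda_n(z_n-\mu_P)}$ has mean at most $1$. It exceeds $2n^2e^a$ exactly when $u_n(a)<\mu_P$. Markov's inequality and a union bound over $n$, with the same argument for $v_m$, show that (1) is a confidence family.

**Empirical Bernstein intervals.** Let $\hat\sigma_n^2$ be the unbiased sample variance. For $n\ge2$, Theorem 4 of Maurer and Pontil (2009) states that, with probability at least $1-\eta$,
$$\mu_P-\bar X_n\le\sqrt{\frac{2\hat\sigma_n^2\log(2/\eta)}{n}}+\frac{7\log(2/\eta)}{3(n-1)}.$$
Let $B_n(a;X)$ be the right-hand side at $\eta=e^{-a}/n^2$, and set $B_1=1$. A union bound gives the confidence family
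$$u_n(a)=\bar X_n+B_n(a;X),\qquad v_m(b)=\bar Y_m-B_m(b;Y).\tag{2}$$

### 2.2. Tests of overlap and their price

We describe the decision $\mu_P<\mu_Q$. The opposite decision is obtained by exchanging the samples.

A *$k$-test* specifies, for every $\delta$, $n$ and $1\le j\le k$, a real statistic $U_n^j$ of $X_1,\dots,X_n$ and a real statistic $L_n^j$ of $Y_1,\dots,Y_n$. These are the upper and lower endpoints being compared, and we call the $j$-th comparison *row $j$*. Separation and its first occurrence are defined by
$$S_{n,m}=\{U_n^j<L_m^j\text{ for all }j\},\qquad\tau=\inf\{n:S_{n,n}\text{ holds}\}.$$

We use three increasingly strong notions of validity, each required for all $\delta$ and whenever $\mu_P\ge\mu_Q$:

- *fixed-time valid*: $\mathbb P(S_{n,n})\le\delta$ for every $n$;
- *sequentially valid*: $\mathbb P(\tau<\infty)\le\delta$;
- *anytime valid*: $\mathbb P(\bigcup_{n,m}S_{n,m})\le\delta$, which covers every adaptive sampling rule.

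A test is *shrinking* if each $U_n^j$ is nonincreasing and each $L_n^j$ is nondecreasing in $n$. It has *power one* if, for every $\delta$, $\tau<\infty$ almost surely whenever $\mu_P<\mu_Q$. It is *equivariant* if translating a sample within $[0,1]$ translates its endpoints by the same amount.

For $\mu_P<\mu_Q$, we measure the sample size needed for the power to tend to one:
$$T_{\rm seq}(P,Q)=\inf\Big\{T>0:\lim_{\delta\to0}\mathbb P\big(\tau\le T\log\tfrac1\delta\big)=1\Big\},$$
$$T_{\rm fix}(P,Q)=\inf\Big\{T>0:\lim_{\delta\to0}\ \inf_{n\ge T\log(1/\delta)}\mathbb P(S_{n,n})=1\Big\}.$$
The *prices* $\Gamma_{\rm seq}$ and $\Gamma_{\rm fix}$ are
$$\Gamma_\bullet=\sup_{0<s,t<1/2}\ \limsup_{d\downarrow0}\ \sup\left\{\frac{d^2\,T_\bullet(P,Q)}{2(s^2+t^2)}:\ \sigma_P=s,\ \sigma_Q=t,\ \Delta=d\right\}.$$
They coincide for a shrinking test, because then $\{\tau\le n\}=S_{n,n}$.

## 3. Optimal sample size and probability of separation

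### 3.1. The unrestricted benchmark

Define
$$J(z,\lambda)=\mathbb E\log(1+\lambda(z-X))+\mathbb E\log(1+\lambda(Y-z)),\qquad I(P,Q)=\sup_\Theta J.$$
The next lemma is of a standard kind, and we prove it in Appendix B.1 for completeness. In it, $S_{n,n}$ may be any event determined by the first $n$ pairs of observations.

**Lemma 2 (Benchmark).** *If $\mu_P<\mu_Q$, then $I(P,Q)>0$. A sequentially valid test has $T_{\rm seq}\ge1/I$ and $\Gamma_{\rm seq}\ge1$. A fixed-time valid test has $T_{\rm fix}\ge1/I$ and $\Gamma_{\rm fix}\ge1$. Conversely, if $T_\bullet\le K/I$ at every alternative, then $\Gamma_\bullet\le K$.*

### 3.2. Probability of separation

All our constructions rest on Fisher's combination of two independent p-values, in the following form.

**Lemma 3.** *For any confidence family, with probability at least $1-\delta$ there is $a\in[0,\ell]$ such that*
$$u_n(a)-v_m(\ell-a)\ge\mu_P-\mu_Q\quad\text{for all }n,m.\tag{3}$$

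*Proof.* Let $a^*=\inf\{a\ge0:u_n(a)\ge\mu_P\ \forall n\}$, and define $b^*$ likewise from $v_m$. These variables are independent and stochastically smaller than standard exponentials. Hence $\mathbb P(a^*+b^*\ge\ell)\le(1+\ell)e^{-\ell}=\delta$. Outside this event, take $a\in(a^*,\ell-b^*)$. ∎

We may therefore reject once $u_n(a)<v_m(\ell-a)$ for *every* $a\in[0,\ell]$. Our three constructions certify this with finitely many comparisons, using respectively monotonicity in $a$, convexity in $\sqrt a$, and linearity in $a$.

**Lemma 4.** *Consider the family (1), with $\mu_P<\mu_Q$ and $K>0$. The event $u_n(a)<v_n(b)$ is the same for all $a,b\ge0$ with $a+b=K\ell$. Its first time $\tau_K$ is almost surely finite, and $\mathbb P(\tau_K\le T\log(1/\delta))\to1$ as $\delta\to0$, for every $T>K/I(P,Q)$.*

*Proof.* The event is
$$\sum_{i\le n}\log\big[(1+\lambda_n(z_n-X_i))(1+\lambda_n(Y_i-z_n))\big]>K\ell+2\log(2n^2).$$
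As $J$ is continuous on $\Theta$, some $\vartheta_p$ has $TJ(\vartheta_p)>K$. This bet is used once in every $2^{p+1}$ steps. Along those steps, the sum divided by $n$ tends almost surely to $J(\vartheta_p)$. Both claims follow. ∎

## 4. Bounds on the price of the overlap tests

### 4.1. Bound for shrinking intervals

Confidence sequences are commonly replaced by their running intersections, which makes them shrinking. The next theorem gives the exact price for this class. Its last part shows that reading all $k^2$ comparisons in a monotone way does not help.

**Theorem 5 (Shrinking intervals).**

*(a) With the family (1), the $k$-test*
$$U_n^j=\min_{i\le n}u_i\big(j\ell/k\big),\qquad L_m^j=\max_{i\le m}v_i\big((k+1-j)\ell/k\big)$$
*is shrinking, anytime valid and of power one. It satisfies $T_{\rm seq}\le(1+1/k)/I(P,Q)$ whenever $\mu_P<\mu_Q$.*

*(b) Every shrinking, sequentially valid $k$-test of power one has $\Gamma_{\rm seq}\ge1+1/k$.*

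*(c) Consider shrinking endpoints with $U_n^1\le\dots\le U_n^k$. Suppose that $\lim_nU_n^j\le\mu_P$ and $\lim_nL_n^j\ge\mu_Q$ almost surely, for all $j,\delta,P,Q$. Redefine $S_{n,m}$ as any nondecreasing Boolean function of the $k^2$ indicators $\mathbf 1\{U_n^i<L_m^j\}$. If the resulting test is sequentially valid, then $\Gamma_{\rm seq}\ge1+1/k$.*

The proof is in Appendix A.1. A shrinking endpoint that has crossed the true mean cannot return, so the other sample eventually separates from it. Each row thus records only whether a sample has passed one level of evidence. With $k$ rows, two of $k+1$ evenly spaced ways of dividing the evidence between the samples must be confused.

### 4.2. Bound for fixed-time tests

Put
$$w_j=\frac{\sin\big((2j-1)\pi/(4k)\big)}{\cos\big(\pi/(4k)\big)},\qquad 0<w_1<\dots<w_k=1.$$

**Theorem 6 (Fixed time).**

*(a) With the family (2), the $k$-test $U_n^j=u_n(w_j^2\ell)$, $L_m^j=v_m(w_{k+1-j}^2\ell)$ is equivariant and anytime valid. Whenever $\Delta>0$,*
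$$T_{\rm fix}\le\sec^2\Big(\frac\pi{4k}\Big)\frac{2(\sigma_P^2+\sigma_Q^2)}{\Delta^2}+\frac{10}\Delta.$$

*(b) Every equivariant, fixed-time valid $k$-test has $\Gamma_{\rm fix}\ge\sec^2\frac\pi{4k}$.*

*(c) Every fixed-time valid $k$-test has $\Gamma_{\rm fix}\ge\sec^2\frac{\pi}{4k+4}$. For $k=1$, it has $\Gamma_{\rm fix}\ge2$.*

The proof is in Appendix A.2. If half-widths were proportional to standard errors, part (b) would only say that the regular polygon best approximates a circle. The work lies in excluding every other dependence on the standard error, including rows that exchange roles from one scale to another. Part (c) shows that giving up equivariance is worth at most one extra interval.

### 4.3. Bound for intervals that may widen

**Theorem 7 (First separation).**

*(a) With the family (1), the $1$-test $U_n=u_n(\ell/2)$, $L_n=v_n(\ell/2)$ is sequentially valid. It has $T_{\rm seq}=1/I(P,Q)$ whenever $\mu_P<\mu_Q$.*

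*(b) With the family (1), the $2$-test with rows $(u_n(0),v_m(\ell))$ and $(u_n(\ell),v_m(0))$ is anytime valid. It also has $T_{\rm seq}=1/I(P,Q)$ whenever $\mu_P<\mu_Q$.*

*(c) Every anytime valid $1$-test has $\Gamma_{\rm seq}\ge2$.*

*Proof.* The left-hand side of (3) is affine in $a$, so if (3) holds, then for each $(n,m)$ it holds at $a=0$ or $a=\ell$. For $n=m$ it is constant in $a$. This proves validity in (a) and (b). Lemma 4 with $K=1$, together with Lemma 2, gives the sample size.

For (c), replace the endpoints by $\min_{i\le n}U_i$ and $\max_{i\le n}L_i$. Anytime validity makes the new test fixed-time valid, and its $T_{\rm fix}$ is at most the original $T_{\rm seq}$. Apply Theorem 6(c). ∎

Thus a sequential test of overlap can be first-order optimal among all tests on paired data. The intervals (1) are wide at most times, so we regard this as a possibility result rather than a practical proposal. Some instability is unavoidable: by Theorem 6(c), an optimal test must sometimes lose a separation that it has already displayed.

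**Remark 8 (Three decisions).** For each of our constructions, the proof shows that with probability at least $1-\delta$,
$$\max_j(U_n^j-L_m^j)\ge\mu_P-\mu_Q$$
for all $n,m$ (for all $n=m$ in Theorem 7(a)). As in Mathieu (2025), one can add the decision "equal up to $\Delta_0$", taken when this maximum and its mirror image are both at most $\Delta_0$. Each wrong decision, of type I, II or III, then has probability at most $\delta$.

## 5. Examples of application

**Boxes and whiskers.** For $k=2$, Theorem 6 has $w_1=\sqrt2-1$ and $w_2=1$, and the price drops from $2$ to $4-2\sqrt2\approx1.17$. Two means are declared different when neither whisker reaches the other sample's box.

For independent Gaussian estimates with known standard errors, draw the whiskers at $\pm1.96$ standard errors and the boxes $\sqrt2-1$ times as wide. The inequality
$$c(s,t)\le\max(s,t)+(\sqrt2-1)\min(s,t)\le\sec(\pi/8)\,c(s,t)$$
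places the two-sided level between $3.3\%$ and $5\%$, for every ratio of standard errors.

**Running intersections.** A price of at most $1.05$ requires twenty shrinking intervals in a test of power one, while four intervals suffice in Theorem 6.

In particular, for $k\ge2$, taking running intersections in the anytime valid test of Theorem 6(a) *destroys its validity*. The resulting test would be shrinking and of power one, with price at most $\sec^2\frac\pi{4k}<1+1/k$, which Theorem 5(b) forbids.

## 6. Conclusion

The cost of comparing two bounded means by overlap depends on how the picture may evolve. The excess is $1/k$ for shrinking tests of power one. It is asymptotic to $\pi^2/(16k^2)$ at a fixed time. It is zero with two intervals that may widen, when we stop at their first separation.

These results are first-order in $\log(1/\delta)$, and they measure efficiency at equal sample sizes with power tending to one. For non-equivariant fixed-time tests with $k\ge2$, we have determined the price only up to replacing $k$ by $k+1$.

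## Appendix A. Proofs of Theorems

The lower bounds use two-point laws. Let $\xi,\xi'$ be independent sequences of independent uniform signs. For $z\in[0.4,0.6]$, real $x,y$, standard deviations $s,t\in(0,1/4]$ and small $\varepsilon>0$, define the samples and sample size
$$X^{x,s}=z+\varepsilon x+s\xi,\qquad Y^{y,t}=z+\varepsilon y+t\xi',\qquad n=\lceil2\varepsilon^{-2}\log(1/\delta)\rceil.\tag{4}$$
We also use that, for $0\le s\le s'$ and $0\le t\le t'$,
$$c(s,t')+c(s',t)\ge c(s,t)+c(s',t'),\tag{5}$$
with strict inequality if $s<s'$ and $t<t'$. This follows from strict concavity of the square root.

### A.1. Proof of Theorem 5

**Part (a).** The test is shrinking by construction. On the event of Lemma 3, choose $j$ with $(j-1)\ell/k\le a\le j\ell/k$. Monotonicity of the family gives $U_n^j-L_m^j\ge\mu_P-\mu_Q$ for all $n,m$, which proves validity. The two levels in each row sum to $(1+1/k)\ell$, so $\tau\le\tau_{1+1/k}$ and Lemma 4 applies.

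**Part (b).** Restrict $\delta$ to the sequence $1/2,1/3,\dots$, and write $U_\infty^j,L_\infty^j$ for the limits of the endpoints.

*Step 1: a threshold for each row.* In the extended real line, let
$$\alpha_j(z)=\sup_{P:\mu_P=z}\operatorname{ess\,sup}_PU_\infty^j,\qquad\beta_j(z)=\inf_{Q:\mu_Q=z}\operatorname{ess\,inf}_QL_\infty^j.$$
If $\mu_P<\mu_Q$, power one gives $U_\infty^j<L_\infty^j$ almost surely. These two variables are independent, so $\alpha_j(z)\le\beta_j(z')$ whenever $z<z'$.

The open intervals $(\beta_j(z),\alpha_j(z))$ are therefore pairwise disjoint, and only countably many are nonempty. Fix $z\in[0.4,0.6]$ at which they are empty for all $j$ and $\delta$. Set $\zeta_j=\alpha_j(z)$, which depends on $\delta$. Under any two laws of mean $z$,
$$U_\infty^j\le\zeta_j\le L_\infty^j\quad\text{almost surely.}$$
Consider the event
$$D_n=\{\text{for every }j,\ U_n^j<\zeta_j\text{ or }L_n^j>\zeta_j\}.$$
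Under such laws, $D_n$ almost surely implies $U_\infty^j<L_\infty^j$ for every $j$, and hence $\tau<\infty$. Its probability is thus at most $\delta$.

*Step 2: pigeonhole.* Suppose that $\Gamma_{\rm seq}<\kappa^2:=\rho(1+1/k)$ for some $\rho\in(0,1)$. For $0\le i\le k$, put $a_i=\rho i/k$ and $b_i=\rho-a_i$. Let
$$s=\frac1{4\sqrt k},\qquad t_i=s\sqrt{b_i/a_{i+1}}\ \ (i<k),\qquad t_k=s.$$
All these numbers lie in $(0,1/4]$. Set $x_i=-s\sqrt{a_i}$ and $y_i=t_i\sqrt{b_i}$, and write $X^{(i)}=X^{x_i,s}$ and $Y^{(i)}=Y^{y_i,t_i}$. Fix $\varepsilon$ small enough for the finitely many uses of Lemma 10 below.

Since $x_i^2/s^2+y_i^2/t_i^2=\rho<1$, Lemma 10(ii) shows that $(X^{(i)},Y^{(i)})$ lies outside $D_n$ with probability tending to one. For $i<i'$,
$$y_i-x_{i'}\ge t_i\sqrt{b_i}+s\sqrt{a_{i+1}}=c(s,t_i)\sqrt{a_{i+1}+b_i}=\kappa\,c(s,t_i).$$
By Lemma 10(i), $(X^{(i')},Y^{(i)})$ lies in $S_{n,n}$ with probability tending to one.

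For small $\delta$, some realization has all these properties. For each of the $k+1$ indices $i$, it has a row $j$ with
$$U_n^j(X^{(i)})\ge\zeta_j\ge L_n^j(Y^{(i)}).$$
Two indices $i<i'$ share a row. In that row $U_n^j(X^{(i')})\ge L_n^j(Y^{(i)})$, which contradicts separation.

**Part (c).** Let $F$ be the Boolean function. If $F\equiv0$ the price is infinite, so assume $F(1,\dots,1)=1$. Take $z=1/2$ and
$$D_n=\Big\{F\Big(\big(\mathbf 1\{U_n^i<z\text{ or }L_n^j>z\}\big)_{i,j}\Big)=1\Big\}.$$
Monotonicity gives $\{\tau\le n\}=S_{n,n}\subseteq D_n$. Under two laws of mean $z$, every comparison whose indicator above equals $1$ is eventually separated. Hence $\mathbb P(D_n)\le\delta$ again.

Let $N(X)$ count the upper endpoints below $z$ at time $n$. Because the endpoints are ordered, $D_n$ depends on $X$ only through $N(X)$. It holds whenever $N(X)=k$.

If the price were below $1+1/k$, we could take a realization as in Step 2. Each $N(X^{(i)})$ would lie in $\{0,\dots,k-1\}$, so $N(X^{(i)})=N(X^{(i')})$ for some $i<i'$. Then $(X^{(i')},Y^{(i)})\notin D_n$, which contradicts separation. ∎

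### A.2. Proof of Theorem 6

**Part (a).** Equivariance is immediate. Let $\gamma=\pi/(4k)$, work on the event of Lemma 3, and fix $n,m$. The function
$$\Phi(e_1,e_2)=B_n(\ell e_1^2;X)+B_m(\ell e_2^2;Y)$$
is convex and differentiable. Its gradient $g$ at the unit vector $e=(\sqrt{a/\ell},\sqrt{1-a/\ell})$ has nonnegative coordinates.

The points $p_j=(w_j,w_{k+1-j})$ have norm $\sec\gamma$, and their polar angles are $\gamma,3\gamma,\dots,\pi/2-\gamma$ in some order. Hence some $j$ satisfies $g\cdot p_j\ge|g|\ge g\cdot e$. Convexity gives $\Phi(p_j)\ge\Phi(e)$, so $U_n^j-L_m^j\ge\mu_P-\mu_Q$ by (3). This proves validity.

For the power, put $b=\sec\gamma\sqrt{2(\sigma_P^2+\sigma_Q^2)}$. By Cauchy–Schwarz and the law of large numbers, uniformly in $n\ge T\log(1/\delta)$,
$$\max_j(U_n^j-L_n^j)\le-\Delta+\frac b{\sqrt T}+\frac{14}{3T}+o_{\mathbb P}(1).$$
Since $b/\sqrt T\le\Delta/2+b^2/(2\Delta T)$, the deterministic part is negative for $T\ge b^2/\Delta^2+10/\Delta$.

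**Part (b).** Suppose $\Gamma_{\rm fix}<\kappa^2$ with $1<\kappa<\sec\frac\pi{4k}$. Choose $\rho<1$, $\eta>0$ and $0<\gamma<\frac\pi{4k}$ with $\rho/\kappa-4\eta=\cos\gamma$. Let $R>1$, and let $G\subset(0,R]$ be finite and $\eta$-dense in $[0,R]$.

Apply Lemma 11 to the points $(0,s)$ on one side and $(\kappa c(s,t),t)$, $(\rho c(s,t),t)$ on the other, for $s,t\in G$. After division by $\kappa$, it gives functions on $G$ with
$$h_j(s)+g_j(t)\le c(s,t)\ \text{ for all }j,\qquad\max_j\,[h_j(s)+g_j(t)]\ge\frac\rho\kappa\,c(s,t).$$
On $[0,R]$ define
$$\tilde g_j(t)=\min_{s\in G}[c(s,t)-h_j(s)],\qquad\tilde h_j(s)=\min_{t\in[0,R]}[c(s,t)-\tilde g_j(t)].$$
These functions are $1$-Lipschitz and dominate $g_j,h_j$ on $G$. They satisfy $\tilde h_j(s)+\tilde g_j(t)\le c(s,t)$, and every $s$ and every $t$ belongs to a pair where equality holds.

Rounding to the grid shows that, whenever $s,t\ge0$ and $1\le c(s,t)\le R$,
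$$\max_j\,[\tilde h_j(s)+\tilde g_j(t)]\ge\frac\rho\kappa c(s,t)-4\eta\ge c(s,t)\cos\gamma.$$
The quarter annulus is therefore covered by $k$ sets of the kind bounded in Lemma 12. This gives
$$\tfrac\pi2\log R\le k\,(2\gamma\log R+C_\gamma).$$
Letting $R\to\infty$ contradicts $\gamma<\pi/(4k)$.

**Part (c).** Take $s_0\ge\dots\ge s_k>0$ and $0<t_0\le\dots\le t_k$, and write $c_{pq}=c(s_p,t_q)$. Suppose that, for some $K\ge1$,
$$c_{ii}+c_{i+1,i+1}\ge K(c_{i,i+1}+c_{i+1,i})\qquad(0\le i<k).\tag{6}$$
We claim that $\Gamma_{\rm fix}\ge K^2$.

Starting from $x_0=0$, define $x_i,y_i$ by $y_i-x_i=c_{ii}$ and $y_{i+1}-x_i=Kc_{i,i+1}$. Then (6) gives $y_i-x_{i+1}\ge Kc_{i+1,i}$. Induction on $|p-q|$ yields $y_q-x_p\ge Kc_{pq}$ for all $p\ne q$. Indeed, for $i$ strictly between $p$ and $q$, (5) gives
$$y_q-x_p=(y_i-x_p)+(y_q-x_i)-c_{ii}\ge K(c_{pi}+c_{iq}-c_{ii})\ge Kc_{pq}.$$

If $\Gamma_{\rm fix}<(\rho K)^2$ for some $\rho\in(0,1)$, apply Lemma 11 to the points $(\rho x_i,s_i)$ and $(\rho y_i,t_i)$. It produces vectors $U(i),L(i)$ with $U(p)<L(q)$ in every row when $p\ne q$. For each $i$, it also gives a row $j$ with $U^j(i)\ge L^j(i)$. Two indices $p\neq q$ share such a row, and then
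$$U^j(p)\ge L^j(p)>U^j(q)\ge L^j(q)>U^j(p),$$
which is absurd. This proves the claim.

For $k=1$, take $(s_0,t_0)=(1,\eta)$ and $(s_1,t_1)=(\eta,1)$. As $\eta\to0$, (6) holds with $K\to\sqrt2$. For $k\ge2$, use Lemma 13. ∎

## Appendix B. Technical tools and proofs of Lemmas

### B.1. Change of measure and proof of Lemma 2

**Lemma 9.** *Suppose $P\le V\cdot P'$ and $Q\le W\cdot Q'$ as measures, with $\log V\in L^1(P)$ and $\log W\in L^1(Q)$. Let $M=\mathbb E_P\log V+\mathbb E_Q\log W$, and let $n\sim T\log(1/\delta)$ with $T>0$ and $TM<1$. If events $D_\delta$, determined by the first $n$ pairs, have probability at most $\delta$ under $(P',Q')$, then their probability under $(P,Q)$ tends to zero.*

*Proof.* For $TM<\beta<1$,
$$\mathbb P_{P,Q}(D_\delta)\le\delta^{1-\beta}+\mathbb P_{P,Q}\Big(\sum_{i\le n}\log\big(V(X_i)W(Y_i)\big)>\beta\log\tfrac1\delta\Big).$$
The last term vanishes by the law of large numbers. ∎

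*Proof of Lemma 2.* As $\lambda\to0$, uniformly in $P,Q$,
$$J(\mu_P,\lambda)=\lambda\Delta-\tfrac12\lambda^2(\sigma_P^2+\sigma_Q^2+\Delta^2)+O(\lambda^3).$$
Thus $I>0$. For fixed standard deviations $s,t>0$, the choice $\lambda=\Delta/(s^2+t^2)$ gives $I\ge\frac{\Delta^2}{2(s^2+t^2)}-O(\Delta^3)$. This proves the last assertion.

With the same $\lambda$ and $\Delta$ small, the laws $(1+\lambda(x-\mu_P))\,dP$ and $(1-\lambda(y-\mu_Q))\,dQ$ have equal means. Lemma 9 applies to them with $M=\frac{\Delta^2}{2(s^2+t^2)}+O(\Delta^3)$. Taking $D_\delta=\{\tau\le n\}$ or $D_\delta=S_{n,n}$ shows that the respective prices are at least $1$.

It remains to find null laws with $M=I$. Put $p=1-\lambda(1-z)$ and $q=1-\lambda z$. This identifies $\Theta$ with the interior of the triangle $p,q,\lambda\ge0$, $p+q+\lambda=2$, and
$$J=\mathbb E\log V+\mathbb E\log W,\qquad V=p+\lambda(1-X),\quad W=q+\lambda Y.$$
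On the closed triangle, $J$ is concave and upper semicontinuous. Its maximum is therefore attained and equals $I$. At a maximizer, $\log V$ and $\log W$ are integrable.

If $V',W'$ correspond to another point of the triangle, the derivative in that direction is nonpositive. By monotone convergence of the difference quotients, $\mathbb E[V'/V]+\mathbb E[W'/W]\le2$. The three vertices give
$$\mathbb E[1/V]\le1,\qquad\mathbb E[1/W]\le1,\qquad\mathbb E[(1-X)/V]+\mathbb E[Y/W]\le1.$$
Let $P'$ be $V^{-1}\cdot P$ with the missing mass placed at $1$. Let $Q'$ be $W^{-1}\cdot Q$ with the missing mass placed at $0$. The third inequality says that $\mu_{P'}\ge\mu_{Q'}$, and Lemma 9 gives $T_\bullet\ge1/I$. ∎

### B.2. Basic results on two-point samples

**Lemma 10.** *Fix $z,x,y,s,t$ in (4). For every sufficiently small $\varepsilon$, the following hold for $(X^{x,s},Y^{y,t})$ along any sequence $\delta\to0$.*

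*(i) If $\kappa>0$, $\Gamma_{\rm fix}<\kappa^2$ and $y-x\ge\kappa c(s,t)$, then $\mathbb P(S_{n,n})\to1$.*

*(ii) Let $\bar x$ be a fixed number with $(x-\bar x)^2/s^2+(y-\bar x)^2/t^2<1$. If events determined by the first $n$ pairs have probability at most $\delta$ under all laws with common mean $z+\varepsilon\bar x$, then their probability tends to zero.*

*Proof.* In (i), the definition of the price gives $T_{\rm fix}<2\varepsilon^{-2}$ for small $\varepsilon$.

For (ii), give the upper and lower atoms of $X^{x,s}$ the masses $(1\pm r)/2$, where $r=\varepsilon(\bar x-x)/s$. The new mean is $z+\varepsilon\bar x$, and the expected log-likelihood ratio is $-\frac12\log(1-r^2)\sim r^2/2$. Do the same for $Y^{y,t}$, and apply Lemma 9 with $T=2\varepsilon^{-2}$. ∎

**Lemma 11.** *Suppose a fixed-time valid $k$-test has $\Gamma_{\rm fix}<\kappa^2$, with $\kappa>0$. Given finitely many points $(x,s)$ and $(y,t)$ in $\mathbb R\times(0,\infty)$, there are vectors $U(x,s),L(y,t)\in\mathbb R^k$ such that:*

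- *if $y-x\ge\kappa c(s,t)$, then $U^j(x,s)<L^j(y,t)$ for all $j$;*
- *if $|y-x|<c(s,t)$, then $U^j(x,s)\ge L^j(y,t)$ for some $j$.*

*If the test is equivariant, they can be taken of the form $U^j(x,s)=x+h_j(s)$ and $L^j(y,t)=y-g_j(t)$.*

*Proof.* By homogeneity, assume $s,t\le1/4$. Use (4) with $z=1/2$. Lemma 10(i) handles the first case. Lemma 10(ii) handles the second, with the event $S_{n,n}$ and $\bar x=x+(y-x)s^2/(s^2+t^2)$.

For small $\varepsilon$ and then small $\delta$, one realization of $(\xi,\xi')$ satisfies all the finitely many conclusions. Take its endpoints, subtract $1/2$, and divide by $\varepsilon$. Samples with the same $s$, or the same $t$, are translates of each other, which gives the equivariant form. ∎

### B.3. The region covered by one row

Write $(s,t)=(r\cos\theta,r\sin\theta)$. Equip $\Omega=\{1\le r\le R,\ 0\le\theta\le\pi/2\}$ with the measure $d\nu=d\theta\,dr/r$, of total mass $\frac\pi2\log R$.

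**Lemma 12.** *Let $h,g$ be Lipschitz on $[0,R]$, with $h(s)+g(t)\le c(s,t)$. Suppose every $s$ and every $t$ belongs to a pair where equality holds. For $0<\gamma<\pi/4$, the set*
$$A=\{(s,t)\in\Omega:\ h(s)+g(t)\ge r\cos\gamma\}$$
*satisfies $\nu(A)\le2\gamma\log R+C_\gamma$, where $C_\gamma$ depends only on $\gamma$.*

*Proof.* All $O(1)$ terms below are bounded by absolute constants.

*Step 1: contact pairs.* Choose pairs $(s,t^*(s))$ and $(s^*(t),t)$ where equality holds, and let $\phi(s)$ and $\psi(t)$ be their polar angles. The first-order conditions give $h'(s)=\cos\phi(s)$ and $g'(t)=\sin\psi(t)$ almost everywhere.

Equality cannot hold at both $(s,t')$ and $(s',t)$ with $s<s'$ and $t<t'$, since this would contradict the strict form of (5). Thus $t^*$ and $s^*$ are nondecreasing. Moreover, off their graphs, $t^*(s)>t$ if and only if $s^*(t)<s$. Consequently,
$$\phi(s)-\theta,\quad\psi(t)-\theta,\quad t^*(s)-t\quad\text{have the same sign a.e. on }[0,R]^2.\tag{7}$$

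*Step 2: variation along arcs.* Let $\Phi=(h(s)+g(t))/r\le1$. Almost everywhere,
$$\partial_\theta\Phi=\sin\theta\,(\cos\theta-\cos\phi(s))+\cos\theta\,(\sin\psi(t)-\sin\theta).$$
Both terms have the sign in (7). Since $t^*(s)-t$ decreases in $\theta$ along each arc, $\Phi(r,\cdot)$ is unimodal for almost every $r$. Its variation on $\{\Phi\ge\cos\gamma\}$ is then at most $2(1-\cos\gamma)$. Therefore
$$\nu(A)\sin\gamma\le2(1-\cos\gamma)\log R+\int_\Omega(\sin\gamma-|\partial_\theta\Phi|)_+\,d\nu.\tag{8}$$

*Step 3: separating the two variables.* For $\omega\in[0,\pi/2]$, put
$$\alpha_\theta(\omega)=\sin\theta\,|\cos\theta-\cos\omega|,\qquad\beta_\theta(\omega)=\cos\theta\,|\sin\omega-\sin\theta|.$$
Both grow as $\omega$ moves away from $\theta$, and their sum is $|\sin(\omega-\theta)|$. Let $\bar\omega=\min(\theta+\gamma,\pi/2)$ if $\omega\ge\theta$, and $\bar\omega=\max(\theta-\gamma,0)$ otherwise. Define
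$$f_1(\theta,\omega)=\big(\sin\gamma-\beta_\theta(\bar\omega)-\alpha_\theta(\omega)\big)_+,\qquad f_2(\theta,\omega)=\big(\beta_\theta(\bar\omega)-\beta_\theta(\omega)\big)_+.$$
The two brackets are both nonnegative if $|\omega-\theta|\le\gamma$, and both nonpositive otherwise. Hence $f_1+f_2=(\sin\gamma-|\sin(\omega-\theta)|)_+$. With $H_i(\omega)=\int_0^{\pi/2}f_i(\theta,\omega)\,d\theta$, we obtain
$$H_1(\omega)+H_2(\omega)\le2\gamma\sin\gamma-2(1-\cos\gamma).\tag{9}$$

By (7), $\phi(s)$ and $\psi(t)$ give the same $\bar\omega$, and $|\partial_\theta\Phi|=\alpha_\theta(\phi(s))+\beta_\theta(\psi(t))$. The integrand in (8) is thus at most $f_1(\theta,\phi(s))+f_2(\theta,\psi(t))$.

On the ray of angle $\theta$, $s$ ranges over $[\cos\theta,R\cos\theta]$ and $t$ over $[\sin\theta,R\sin\theta]$. We have $0\le f_i\le1$, and $\log\cos\theta$ and $\log\sin\theta$ are integrable. So the integral in (8) is at most
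$$\int_1^RH_1(\phi(s))\frac{ds}s+\int_1^RH_2(\psi(t))\frac{dt}t+O(1).\tag{10}$$

*Step 4: comparing the distributions of $\phi$ and $\psi$.* Apply (7) on the ray $t=s\tan\omega$. For almost every $\omega$,
$$\left|\int_1^R\mathbf 1\{\phi(s)>\omega\}\frac{ds}s-\int_1^R\mathbf 1\{\psi(t)>\omega\}\frac{dt}t\right|\le|\log\tan\omega|.$$
The function $f_2(\theta,\cdot)$ takes values in $[0,1]$ and is $1$-Lipschitz on each side of $\theta$, so $H_2$ is $3$-Lipschitz. Integrating the last bound against $|H_2'(\omega)|$ lets us replace $\psi$ by $\phi$ in (10), at a cost of $O(1)$. Combining (8), (9) and (10) gives
$$\nu(A)\sin\gamma\le2\gamma\sin\gamma\,\log R+O(1).\qquad∎$$

### B.4. A chain of incompatible pairs

**Lemma 13.** *For $k\ge2$ and $\gamma=\pi/(4k+4)$, there are $s_0>\dots>s_k>0$ and $0<t_0<\dots<t_k$ satisfying (6) with $K=\sec\gamma$.*

*Proof.* On $[\gamma/2,\ \pi/2-\gamma/2]$, let $\Psi(\theta)=\theta+\frac{\gamma^2}2\cot2\theta$. Then $|\Psi(\theta)-\theta|\le\gamma/2$. So $\Psi$ starts at a value at most $\gamma$ and ends at a value at least $(2k+1)\gamma$.

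Let $\theta_i$ be the first point at which $\Psi=(2i+1)\gamma$. These points increase with $i$. Take
$$s_i=\sqrt{\cot\theta_i},\qquad t_i=\sqrt{\tan\theta_i}.$$

Fix consecutive angles $\theta<\theta'$. Put $D=\theta'-\theta$, $\Sigma=\theta+\theta'$, $q=\sqrt{\sin2\theta\sin2\theta'}$, and
$$e=\frac{\sin^2D}{q^2}=\frac{\tan D}2\,(\cot2\theta-\cot2\theta').$$
We have $c_{ii}^2=1/(\sin\theta\cos\theta)$ and $c_{i,i+1}^2=\cos D/(\sin\theta\cos\theta')$, and symmetrically for the other two terms. Using $\sin^2\Sigma=q^2+\sin^2D$,
$$\left(\frac{c_{ii}+c_{i+1,i+1}}{c_{i,i+1}+c_{i+1,i}}\right)^2=\frac{\sin\Sigma\cos D+q}{(\sin\Sigma+q)\cos D}=1+\frac{\sec D-1}{1+\sqrt{1+e}}.\tag{11}$$

Since $D\le3\gamma\le\pi/4$, we have $\tan D\le4D/\pi\le4\gamma$. The identity $\Psi(\theta')-\Psi(\theta)=2\gamma$ then gives
$$D=2\gamma+\frac{\gamma^2e}{\tan D}\ge2\gamma(1+e/8).$$
The power series of $\sec x-1$ starts at order two and has nonnegative coefficients. Hence
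$$\sec D-1\ge(1+e/8)^2(\sec2\gamma-1)\ge2(1+e/4)\tan^2\gamma.$$
Finally, $1+\sqrt{1+e}\le2(1+e/4)$, so (11) is at least $1+\tan^2\gamma=\sec^2\gamma$. ∎
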